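# A Short Proof of the Error Bounds for Robust Square-Root Slope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minsker, Ndaoud and Wang introduced a tuning-free estimator for sparse linear regression with heavy-tailed noise and adversarially corrupted responses. We give a new proof of its error bounds with three features. (a) The deterministic part tests the optimality conditions against a single vector and never estimates the outliers. (b) The probabilistic part replaces generic chaining and peeling by Jensen's inequality. (c) It gives more: the sorted estimator has a better contamination rate, and sub-Gaussian deviations whenever the noise has more than two moments. We also correct two points in the original statements, and show by examples that the corrections are necessary.

## 1. Introduction

A robust regression method should tolerate both heavy-tailed errors and a few arbitrary responses. The model studied here contains both:
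$$Y_i=X_i^T\beta^*+\sqrt n\,\theta_i^*+\sigma\xi_i,\qquad i=1,\dots,n.$$
The unknown vector $\beta^*\in\mathbb R^p$ has at most $s$ non-zero entries, where $s\ge1$. The noise $\xi$ is independent of the design, and its level $\sigma>0$ is unknown. An adversary who sees everything else chooses $\theta^*$, which has at most $o$ non-zero entries.

Slope [4] adapts to $s$, and the square-root Lasso [2] adapts to $\sigma$. Minsker, Ndaoud and Wang [10] combined the two and added a sorted penalty on the outliers. We reprove their upper bounds, Theorems 2.1 and 2.2 of [10], and the deterministic Theorem 2.5 that they call their main result. With probability at least $1-\delta$, the squared error is at most of order
$$\sigma^2\Big(\frac{s\log(ep/s)}{\kappa n}+\frac{\log(1/\delta)}n+\text{contamination term}\Big),$$
where $\kappa$ is a restricted eigenvalue. Under the conditions of Section 2, the contamination term is:

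(a) $(o/n)^2\log^2(en/o)$ for sorted weights and sub-Gaussian noise;

(b) $(o/n)^{2-2/\tau}\log(en/o)$ for sorted weights and $\tau>2$ moments, where [10] has $(o/n)^{2-4/\tau}+(\log(1/\delta)/n)^{2-4/\tau}$;

(c) $(o/n)^{2-2/\tau}\log(en/o)\,(o/\log(1/\delta))^{2/\tau}$ for constant weights and $\tau\ge2$ moments.

### 1.1. Structure of the paper.

Section 2 gives the statements and the ideas. Theorems 2.1, 2.2 and 2.5 keep their numbers from [10]. Section 3 compares the argument with earlier ones. Appendix A contains three lemmas, and Appendix B proves the theorems. Theorems 2.1 and 2.2 need only Appendix A and Sections B.2, B.3 and B.5.

### 1.2. Notation.

We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_\Sigma^2=u^T\Sigma u$, and $\ell=\log(1/\delta)$. The vector $v_J$ agrees with $v$ on $J$ and vanishes elsewhere. The numbers $|v|_{(1)}\ge|v|_{(2)}\ge\cdots$ are the ordered absolute entries of $v$. Positive non-increasing weights $\gamma$ define the norm $\|v\|_\gamma=\sum_j\gamma_j|v|_{(j)}$.

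The sets $S$ and $O$ have sizes $s$ and $o$ and contain the supports of $\beta^*$ and $\theta^*$. Contamination terms are zero when $o=0$. Since $k!\ge(k/e)^k$,
$$\sum_{j\le k}\log(eN/j)\le2k\log(eN/k)\qquad(1\le k\le N).\tag{1.1}$$

## 2. Main results.

Let $X$ have rows $X_i^T$, and put $A=X/\sqrt n$ and $z=\sigma\xi/\sqrt n$. The estimator of [10] is any minimizer $(\hat\beta,\hat\theta)$ of
$$L(\beta,\theta)=\tfrac1{\sqrt2}\big\|Y/\sqrt n-A\beta-\theta\big\|+\|\beta\|_\lambda+\|\theta\|_\mu .$$

**Assumption 1.** The $\xi_i$ are i.i.d. and centered, with variance one. Either $\mathbf E|\xi_1|^\tau\le a^\tau$ for some $2\le\tau<\infty$, or $\Pr(|\xi_1|\ge t)\le2e^{-(t/a)^2}$ for all $t>0$. In the second case we set $\tau=\infty$.

**Assumption 2.** $\Pr(|\xi_1|\ge b)\ge b$ for some $b>0$.

**Assumption 3.** The $X_i$ are i.i.d. and centered, with covariance $\Sigma$. Moreover, $\Sigma_{jj}\le1$ for all $j$, and $\mathbf Ee^{X_1^Tu}\le e^{\|u\|_\Sigma^2/2}$ for all $u$.

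In place of Assumption 2, [10] requires $\mathbf E\,\xi_1^2\mathbf 1\{|\xi_1|\le b_1\}\ge b_2$, for constants whose values it treats as immaterial. This implies our version, because it gives $\Pr(\xi_1^2\ge b_2/2)\ge b_2/(2b_1^2)$.

Fix $C\ge\max(2000,\,4eab^{-3/2})$. As in [10], $a$, $b$ and $C$ count as numerical constants, and $c,C'>0$ may depend on them. Set
$$\omega_j=\sqrt{\log(ep/j)},\qquad\lambda_j=\frac{C\omega_j}{\sqrt n},\qquad\Lambda_0^2=\sum_{j\le s}\lambda_j^2,\qquad M_k^2=\sum_{j\le k}\mu_j^2 .$$
We always assume the restricted eigenvalue condition of [10]: for some $\kappa>0$,
$$\|u\|_\Sigma^2\ge\kappa\|u\|^2\quad\text{whenever}\quad\|u\|_\lambda\le4\Lambda_0\|u\|.\tag{2.1}$$
Put $\Lambda=\Lambda_0/\sqrt\kappa$. Testing (2.1) on a coordinate vector shows that $\kappa\le1$. Together with (1.1), this gives
$$\frac1n\le\Lambda^2\le\frac{2C^2s\log(ep/s)}{\kappa n}.\tag{2.2}$$

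### 2.1. Upper error bounds.

Let $q_j=n^{-1/2}(n/j)^{1/\tau}$ for finite $\tau$, and $q_j=\sqrt{\log(en/j)/n}$ for $\tau=\infty$. The estimator $\hat\beta_{\rm sorted}$ uses $\mu_j=Cq_j$. The estimator $\hat\beta_{\rm fixed}$ uses the constant weights $\mu_j=Cn^{-1/2}(n/\ell)^{1/\tau}$. The sample size condition is
$$s\log(ep/s)/\kappa+\ell+o\le cn.\tag{2.3}$$

**Theorem 2.1.** *Let Assumptions 1–3 hold with $2\le\tau<\infty$. There are constants $c,C'$ such that, if (2.3) holds and $o\mu_1^2\le1/8$, then with probability at least $1-\delta$,*
$$\|\hat\beta_{\rm fixed}-\beta^*\|_\Sigma^2\le C'\sigma^2\Big(\frac{s\log(ep/s)}{\kappa n}+\Big(\frac on\Big)^{2-2/\tau}\log\Big(\frac{en}o\Big)\Big(\frac o\ell\Big)^{2/\tau}+\frac\ell n\Big).$$

**Theorem 2.2.** *Let Assumptions 1–3 hold with $2<\tau\le\infty$. There are constants $c=c(\tau)$ and $C'$ such that, if (2.3) holds, then $M_o\le1/2$ and, with probability at least $1-\delta$,*
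$$\|\hat\beta_{\rm sorted}-\beta^*\|_\Sigma^2\le C'\sigma^2\Big(\frac{s\log(ep/s)}{\kappa n}+M_o^2\,\frac{o\log(en/o)}n+\frac\ell n\Big).$$

For the sorted weights, an integral comparison and (1.1) give
$$M_k^2\le\frac{C^2\tau}{\tau-2}\Big(\frac kn\Big)^{1-2/\tau}\ \ (\tau<\infty),\qquad M_k^2\le\frac{2C^2k\log(en/k)}n\ \ (\tau=\infty).\tag{2.4}$$
This yields rates (a) and (b) of the introduction.

In particular, for finite $\tau$ the contamination term is at most $2C^2\tau(o/n)^{2-4/\tau}$, which gives the bound of [10]. To see this, use $\log(e/x)\le x^{-\epsilon}/\epsilon$ for $0<x,\epsilon\le1$. For $\tau\ge3$, take $\epsilon=2/\tau$ and apply (2.4). For $\tau<3$, take $\epsilon=1/3$ and use $M_o\le1$.

**Remark 2.1.** The printed statements in [10] omit two restrictions.

- Theorem 2.1 there has no condition on $o\mu_1^2$. Its proof, however, requires $(o+\ell)\mu_1^2\le c$. This is stronger than our condition, and it excludes $\tau=2$.
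- Theorem 2.2 there calls its constants absolute, although those produced by its proof depend on $\tau$.

We also write $\log(ep/s)$ in (2.3), as the proof in [10] requires. The printed $\log(p/s)$ vanishes at $s=p$.

### 2.2. Lower error bounds.

Neither restriction can be dropped. The following bounds concern this particular estimator. The minimax lower bound of [10] is a separate result, which we do not revisit.

**Theorem 2.3.**

*(a) Let Assumption 3 hold and let $o\mu_o^2>1/2$. With probability at least $1-e^{-2}$, the adversary can force $\hat\beta=0$, whatever $\beta^*$ is.*

*(b) For every integer $\tau\ge3$ there are models with $p=s=\sigma=\kappa=a=b=1$ and $o/n\to2^{-\tau}$ in which $\|\hat\beta_{\rm sorted}-\beta^*\|_\Sigma^2\big/(o/n)^{2-4/\tau}\to\tau/16$ in probability.*

By (a), the extra condition in Theorem 2.1 is necessary up to a factor of four. Taking $o=1$ and $\tau\downarrow2$ in (a) shows that $c$ must depend on $\tau$ in Theorem 2.2. By (b), the factor $\tau$ in front of $(o/n)^{2-4/\tau}$ is also necessary.

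### 2.3. Main ideas of the proofs.

At the minimizer, the normalized residual $w$ has length at most $1/\sqrt2$ and is a subgradient of $\|\cdot\|_\mu$ at $\hat\theta$. We use this in three ways.

- **Few responses are flagged.** Call a set $D$ *small* if it is empty or $|D|\mu_{|D|}^2\le1/2$. The support of $\hat\theta$ is small for any data. On the unflagged clean responses, the residual is an ordinary regression residual.
- **Bad responses have bounded influence.** We have $\|w_E\|\le M_{|E|}$ for every set $E$, however large the outliers are.
- **On the good responses, $\hat\theta$ has a favorable sign.** If we test against the difference between the suitably normalized noise and $w$, the term containing $\hat\theta$ is non-positive and can be dropped.

Two facts about the design suffice. Write
$$B_t(u)=18\big(\|u\|_\lambda/C+\sqrt{t/n}\,\|u\|_\Sigma\big).$$

**Theorem 2.4.** *Let Assumption 3 hold.*

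*(a) Let $t\ge1$, and let $P$ be a fixed orthogonal projection in $\mathbb R^n$ of rank at most $t$. With probability at least $1-e^{-2t}$, we have $\|PAu\|\le B_t(u)$ for all $u$.*

*(b) With probability at least $1-e^{-n/5000}$, we have $\|(Au)_I\|\ge\|u\|_\Sigma/100$ whenever $\|u\|_\lambda\le\|u\|_\Sigma$ and $|I|\ge0.99n$.*

The core of the proof is the next deterministic statement. Following [10], we count the largest noise entries as bad responses. The set $J$ consists of these and the outliers. The subset $F$ serves only to bound the size of the residual.

**Proposition 2.1.** *Let $O\subset F\subset J\subset\{1,\dots,n\}$ with $M_{|F|}\le1/2$. Put $k=|J|$ and $G=J^c$. Suppose that $\zeta=\|z_G\|>0$, and set $\eta=z_G/\zeta$. Assume the following for some $R$ with $\Lambda\le R\le10^{-7}$.*

**(H1)** *$\sum_{j\le i}|\eta|_{(j)}\le\sum_{j\le i}\mu_{k+j}$ for all $i\le n-k$.*

**(H2)** *For all $u$, and all $w$ satisfying $\|w_E\|\le\min(1,M_{|E|})$ for every $E$,*
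$$|\langle\eta,Au\rangle|+|\langle w_J,Au\rangle|\le\|u\|_\lambda/4+R\|u\|_\Sigma .$$

**(H3)** *If $\|u\|_\lambda\le\|u\|_\Sigma$ and $D$ is small, then $\|(Au)_J\|\le\|u\|_\Sigma\le100\|(Au)_{G\setminus D}\|$.*

*Then $\|\hat\beta-\beta^*\|_\Sigma\le10^7R\,\|z_{F^c}\|$.*

This gives Theorems 2.1 and 2.2 directly. It also gives the deterministic theorem of [10] under its original hypotheses. To state that theorem, put $\bar\lambda_j=C\sqrt{\log(en/j)/n}$. This is the analogue of $\lambda$ on $\mathbb R^n$; [10] uses one letter for both.

**Theorem 2.5.** *Fix a constant $C_1$ and put $\Delta=C_1\sqrt{(1+\ell)/n}$. There are constants $c,C'$ with the following property. Let $\mu$ be non-increasing with $\mu_j\ge\bar\lambda_j$, let $o'\ge\max(o,1)$, and suppose that $\Lambda^2+\ell/n+M_{o'}^2\le c$. Suppose that*
$$n/10\le\sum_{j\ge o'}|\xi|_{(j)}^2\le2n,\qquad|\xi|_{(j)}\le\sqrt n\,\mu_j/20\quad(j\ge o').\tag{2.5}$$
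*Let $T$ index the $o'$ largest $|\xi_i|$. Suppose that, for all $u$ and $v$,*
$$\|Au\|^2\ge\|u\|_\Sigma^2/2-\|u\|_\lambda^2/4,\tag{2.6}$$
$$|\langle v,Au\rangle|\le\big(\|u\|_\lambda/10+\Delta\|u\|_\Sigma\big)\|v\|+\|v\|_{\bar\lambda}\|u\|_\Sigma/10,\tag{2.7}$$
$$|\langle\xi_{T^c},Au\rangle|\le\big(\|u\|_\lambda/10+\Delta\|u\|_\Sigma\big)\|\xi_{T^c}\|.\tag{2.8}$$
*Then*
$$\|\hat\beta-\beta^*\|_\Sigma^2\le C'\sigma^2\Big(\Lambda^2+\max_{j\ge o'}\frac{\bar\lambda_j^2}{\mu_j^2}\,M_{o'}^4+\frac\ell n\Big).$$

## 3. Discussion and comparison to existing results.

The proof in [10] follows the two-stage scheme of Dalalyan and Thompson [7]. It places the joint error in a cone of $\mathbb R^{p+n}$, proves a restricted eigenvalue bound for the augmented design, and bounds the joint error. It then shows that the fitted scale is comparable to $\sigma$, and makes a second pass for $\hat\beta$ alone. The design estimates use the matrix deviation inequality and Talagrand's comparison theorem, both taken from [8], followed by single and double peeling.

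Proposition 2.1 needs one pass. It uses no augmented cone or design, no bound on $\hat\theta-\theta^*$, and no lower bound on the fitted scale. In Theorems 2.1 and 2.2, the only trace of the incoherence condition (2.7) is a union bound over the positions of the outliers.

Thompson [14, 15] introduced sorted Huber losses and also analyzed a square-root version. His results allow sub-Gaussian noise that depends on the design, and they rest on chaining bounds. Chinot [6] and Sasai and Fujisawa [13] control outliers through the boundedness of the score, a classical idea that we also use. Their losses are sums over observations with a threshold supplied to the optimization. Here the loss is not separable, and the adversary influences its scale. The iterative estimator of [13] attains the smaller contamination term $(o/n)^2\log(n/o)$, so we make no optimality claim for our rates.

Several ingredients come from earlier work. Inequality (B.2) is a subgradient form of [1, Lemma A.1]. Bounding the size of a support through the optimality conditions is standard for Lasso-type methods; see [3]. Lemma A.2(i) is the union bound used in [10], and Theorem 2.4(b) follows Mendelson's small-ball method [9].

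Bounds of the type in Lemma A.3 go back to [1]. Our proof combines the PAC-Bayesian variational method, as used in [11, 16], with a Poisson version of Maurey's random sparsification [12]. Sparsification is also used for restricted eigenvalues in [11]. The parts we believe to be new are Proposition 2.1 and this proof of Lemma A.3.

## Appendix A: Technical results.

We use two textbook inequalities [5, Chapters 6 and 11].

- *Bounded differences.* Let $\Gamma$ be a function of $n$ independent variables, each of which can change it by at most $1/n$. Then $\Pr(\Gamma>\mathbf E\Gamma+t)\le e^{-2nt^2}$.
- *Symmetrization and contraction.* Let $\varphi$ be 1-Lipschitz with $\varphi(0)=0$, and let $\varepsilon_i$ be independent random signs. For any bounded set $U$,
$$\mathbf E\sup_{u\in U}\sum_i\big(\mathbf E\varphi(X_i^Tu)-\varphi(X_i^Tu)\big)\le2\,\mathbf E\sup_{u\in U}\sum_i\varepsilon_iX_i^Tu.$$

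**Lemma A.1.** *Let $w$ be a subgradient of $\|\cdot\|_\gamma$ at $y\in\mathbb R^N$, and let $|J|=k$. Then*
$$\|w_J\|^2\le\sum_{j\le k}\gamma_j^2,\qquad\langle w,y_{J^c}\rangle\ge\sum_{j\le N-k}\gamma_{k+j}|y_{J^c}|_{(j)}.$$

*Proof.* We have $\langle w,v\rangle\le\|v\|_\gamma$ for all $v$, with equality at $v=y$. Taking $v=w_J$ and applying Cauchy–Schwarz gives the first bound. Taking $v=y_J$ gives $\langle w,y_{J^c}\rangle\ge\|y\|_\gamma-\|y_J\|_\gamma$. Now bound $\|y\|_\gamma$ from below by the rearrangement inequality, assigning the first $k$ weights to $J$ and the others to $J^c$. ∎

**Lemma A.2.** *Let Assumptions 1 and 2 hold, and let $m\ge1$ and $0\le k_0<n$ be integers.*

*(i) With probability at least $1-e^{-m}$, we have $|\xi|_{(j)}\le ea\sqrt n\,q_j$ for all $j>m$.*

*(ii) With probability at least $1-e^{-m}$, we have $\sum_{j>k_0}|\xi|_{(j)}^2\le ne^{m/(k_0+1)}$.*

*(iii) With probability at least $1-e^{-b^2n/2}$, at least $bn/2$ of the $|\xi_i|$ are at least $b$.*

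*Proof.* (i) Assumption 1 gives $\Pr(|\xi_1|>ea\sqrt n\,q_j)\le j/(e^2n)$. So the bound fails at $j$ with probability at most $\binom nj\big(j/(e^2n)\big)^j\le e^{-j}$. Sum over $j>m$.

(ii) After any $k_0$ or fewer indices are removed, the remaining $\xi_i^2$ sum to at least $Z=\sum_{j>k_0}|\xi|_{(j)}^2$. Summing over one index at a time therefore gives
$$Z^{k_0+1}\le\sum_{i_0,\dots,i_{k_0}\text{ distinct}}\xi_{i_0}^2\cdots\xi_{i_{k_0}}^2 .$$
Hence $\mathbf EZ^{k_0+1}\le n^{k_0+1}$, and Markov's inequality applies.

(iii) Apply bounded differences to the proportion of indices with $|\xi_i|<b$. ∎

For $t\ge1$, define the norm $N_t(u)=\|u\|_\omega+\sqrt t\,\|u\|_\Sigma$, so that $B_t=18N_t/\sqrt n$. Since $\|u\|_\Sigma\le\|u\|_1\le\|u\|_\omega$,
$$N_1(u)\le2\sqrt n\,\|u\|_\lambda/C.\tag{A.1}$$

**Lemma A.3.** *Let $\Sigma_{jj}\le1$ for all $j$. If a random vector $g$ satisfies $\mathbf Ee^{\langle g,u\rangle}\le e^{\|u\|_\Sigma^2/2}$ for all $u\in\mathbb R^p$, then*
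$$\mathbf E\exp\Big(\sup_{N_t(u)\le t}\langle g,u\rangle\Big)\le e^{5t}.$$

*Proof.* Consider integer arrays $(K_{ih})$, indexed by $1\le i\le p$ and $h\in\{\pm1,\dots,\pm p\}$, and put $V_i=\sum_hhK_{ih}$. Under the law $\Pi$, let the $K_{ih}$ be independent Poisson variables with means $t2^{-|h|}/p$. These means sum to at most $2t$. By Fubini's theorem,
$$Z(g)=\mathbf E_\Pi\exp\big(\langle g,V\rangle-\|V\|_\Sigma^2/2\big)\quad\text{satisfies}\quad\mathbf EZ(g)\le1.$$
It suffices to show that $\langle g,u\rangle\le\log Z(g)+5t$ whenever $N_t(u)\le t$.

Fix such a $u$, and label the coordinates so that $|u_1|\ge|u_2|\ge\cdots$. Then $|u_i|\le t/i$. Put $h_i=\lceil\omega_i\rceil\le\min(p,2\omega_i)$. Under a second law $Q$, let the $K_{ih}$ be independent Poisson variables with mean $|u_i|/h_i$ for $h=h_i\operatorname{sign}u_i$, and mean zero otherwise. Then $\mathbf E_QV=u$ and
$$\mathbf E_Q\|V\|_\Sigma^2=\|u\|_\Sigma^2+\sum_i\Sigma_{ii}h_i|u_i|\le\sqrt t\,\|u\|_\Sigma+2\|u\|_\omega\le2t.$$

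The Kullback–Leibler divergence of $\mathrm{Poisson}(\alpha)$ from $\mathrm{Poisson}(\alpha')$ is $\alpha\log(\alpha/\alpha')-\alpha+\alpha'$. Also $\log(2^{h_i}p/i)\le h_i+\omega_i^2\le2h_i\omega_i$. Therefore
$$\mathrm{KL}(Q\|\Pi)\le2t+\sum_i\frac{|u_i|}{h_i}\log\frac{2^{h_i}p}i\le2t+2\|u\|_\omega\le4t.$$
Changing measure from $\Pi$ to $Q$ and applying Jensen's inequality, we get
$$\log Z(g)\ge\mathbf E_Q\big(\langle g,V\rangle-\|V\|_\Sigma^2/2\big)-\mathrm{KL}(Q\|\Pi)\ge\langle g,u\rangle-5t.\qquad∎$$

## Appendix B: Proofs of the main results.

The set of minimizers scales with $Y$, so we take $\sigma=1$ and $z=\xi/\sqrt n$.

### B.1. Proof of Theorem 2.3.

(a) Fix a unit vector $v$ with $o$ equal non-zero entries. Since $o\mu_o^2>1/2$, the vector $v/\sqrt2$ lies in the open dual unit ball of $\|\cdot\|_\mu$. By Theorem 2.4(a) with $t=1$ and by (A.1), with probability at least $1-e^{-2}$ the vector $A^Tv/\sqrt2$ lies in the open dual unit ball of $\|\cdot\|_\lambda$.

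If $\theta^*$ is a large enough multiple of $v$, both statements remain true with $w=Y/(\sqrt2\|Y\|)$ in place of $v/\sqrt2$. Then every $(\beta,\theta)\ne0$ satisfies
$$L(\beta,\theta)\ge\langle w,Y/\sqrt n-A\beta-\theta\rangle+\|\beta\|_\lambda+\|\theta\|_\mu>\langle w,Y/\sqrt n\rangle=L(0,0).$$

(b) Let $\xi_i$ be a random sign, and let $\sqrt\tau X_i$ be a sum of $\tau$ independent random signs. The adversary resets the noise to $+1$ whenever $X_i=\sqrt\tau$. With probability tending to one, this fits within the budget $o=\lceil2^{-\tau}n\rceil$.

Put $\alpha=\sqrt\tau\,2^{-\tau}$. The convex functions $u\mapsto L(\beta^*+u,0)$ converge to $\sqrt{(1-2\alpha u+u^2)/2}$, so their minimizers $u_n$ converge to $\alpha$. Since $|X_i|\alpha\le3/8$, the residuals at $u_n$ eventually have absolute values in $[1/2,3/2]$. The partial derivatives of the first term of $L$ with respect to $\theta$ are then at most $3/\sqrt n<\mu_n$ in absolute value. Hence $(\beta^*+u_n,0)$ minimizes $L$. Its squared error tends to $\tau4^{-\tau}$, while $(o/n)^{2-4/\tau}\to16\cdot4^{-\tau}$. ∎

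### B.2. Proof of Theorem 2.4.

Because the rows of $X$ are independent, Lemma A.3 applies to $g=X^Tv$ for every fixed unit vector $v$.

(a) By the volume bound, the unit sphere in the range of $P$ has a $1/2$-net with at most $5^t\le e^{2t}$ points. For each such point $v$, Lemma A.3 and Markov's inequality give $\langle v,Xu\rangle\le9N_t(u)$ for all $u$, except with probability $e^{-4t}$. Take a union bound and use $\|PXu\|\le2\max_v\langle v,Xu\rangle$.

(b) By homogeneity, it suffices to treat $U=\{u:\|u\|_\lambda\le\|u\|_\Sigma=1\}$, which we may assume non-empty. Let $\varphi(y)=\min(|y|,1)$. For $u\in U$, the variable $y=X_1^Tu$ has $\mathbf Ey^2=1$, and its sub-Gaussian tail gives $\mathbf Ey^4\le16$. Since $y^2\le\varphi(y)\sqrt{y^2+y^4}$, Cauchy–Schwarz yields $\mathbf E\varphi(y)\ge\mathbf E\varphi(y)^2\ge1/17$.

Let $\Gamma=\sup_{u\in U}\frac1n\sum_i\big(\mathbf E\varphi(X_i^Tu)-\varphi(X_i^Tu)\big)$. Apply symmetrization and contraction. Then condition on the signs and use Lemma A.3 with $t=1$, Jensen's inequality and (A.1):
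$$\mathbf E\Gamma\le\frac2{\sqrt n}\,\mathbf E\sup_{u\in U}\Big\langle\frac{X^T\varepsilon}{\sqrt n},u\Big\rangle\le\frac2{\sqrt n}\cdot5\cdot\frac{2\sqrt n}C\le\frac1{100}.$$
By bounded differences, $\Gamma\le2/100$ with probability at least $1-e^{-n/5000}$. On that event, for $u\in U$ and $|I|\ge0.99n$,
$$\|(Au)_I\|\ge\frac1n\sum_{i\in I}|X_i^Tu|\ge\frac1n\sum_{i\le n}\varphi(X_i^Tu)-\frac1{100}\ge\frac1{17}-\frac3{100}>\frac1{100}.\qquad∎$$

### B.3. Proof of Proposition 2.1.

Put $u=\hat\beta-\beta^*$ and $x=Au$. Let $r=z+\theta^*-x-\hat\theta$ be the residual, and set $\rho=\sqrt2\|r\|$. Whether or not $r=0$, optimality provides a vector $w$ with
$$\|w\|\le1/\sqrt2,\qquad r=\rho w,\qquad w\in\partial\|\cdot\|_\mu(\hat\theta),\qquad A^Tw\in\partial\|\cdot\|_\lambda(\hat\beta).$$

**Consequences of optimality.** By Lemma A.1, $w$ is admissible in (H2). Let $D$ be the support of $\hat\theta$. For $i\in D$, the same lemma with the set $D\setminus\{i\}$ gives $w_i\hat\theta_i\ge\mu_{|D|}|\hat\theta_i|$. Since $\|w\|^2\le1/2$, the set $D$ is small. Also $r_i\hat\theta_i\ge0$ for every $i$, so
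$$|r_i|\le|r_i+\hat\theta_i|=|z_i-x_i|\qquad(i\notin O).\tag{B.1}$$

Next apply Lemma A.1 to $A^Tw$ with the set $S$. We have $\hat\beta_{S^c}=u_{S^c}$ and $|u_{S^c}|_{(j)}\ge|u|_{(s+j)}$, so
$$\langle w,x\rangle\ge\sum_{j>s}\lambda_j|u|_{(j)}-\Lambda_0\|u\|\ge\|u\|_\lambda-2\Lambda_0\|u\|\ge\tfrac12\|u\|_\lambda-2\Lambda\|u\|_\Sigma.\tag{B.2}$$
The last step follows from (2.1) if $\|u\|_\lambda\le4\Lambda_0\|u\|$, and is immediate otherwise.

**The test vector.** Define
$$\nu=\max(\rho,\zeta),\qquad h=\frac\zeta\nu\,\eta-w_G,\qquad d=z_G-r_G=x_G+\hat\theta_G .$$
We claim that $\langle h,d\rangle\ge\|d\|^2/(36\nu)$. If $\rho\ge\zeta$, this holds because $h=d/\nu$. If $\rho<\zeta$, put $\alpha=\|w_G\|\le1/\sqrt2$. Then $\|d\|^2\le(1+\alpha)^2\zeta^2\le3\zeta^2$, while
$$\langle h,d\rangle=\langle\eta-w_G,\ \zeta\eta-\rho w_G\rangle\ge(1-\alpha)(\zeta-\rho\alpha)\ge(1-\alpha)^2\zeta\ge\zeta/12.$$
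This proves the claim.

By Lemma A.1, (H1) and summation by parts,
$$\langle h,\hat\theta_G\rangle\le\sum_{j\le n-k}\big(|\eta|_{(j)}-\mu_{k+j}\big)|\hat\theta_G|_{(j)}\le0.$$
By (H2), (B.2) and $\Lambda\le R$,
$$\langle h,x_G\rangle=\frac\zeta\nu\langle\eta,x\rangle+\langle w_J,x\rangle-\langle w,x\rangle\le3R\|u\|_\Sigma-\tfrac14\|u\|_\lambda .$$
Adding these two bounds and using the claim, we obtain
$$\frac{\|d\|^2}{36\nu}+\frac{\|u\|_\lambda}4\le3R\|u\|_\Sigma.\tag{B.3}$$

**Conclusion.** By (B.3), $\|u\|_\lambda\le\|u\|_\Sigma$, so (H3) applies. Since $d=x$ on $G\setminus D$, it gives $\|x_J\|\le\|u\|_\Sigma\le100\|d\|$. Substituting into (B.3) yields $\|d\|\le10800R\nu$.

It remains to bound $\nu$. We have $\|r\|^2=\rho^2/2$ and $\|r_F\|^2\le\rho^2M_{|F|}^2\le\rho^2/4$, so $\rho\le2\|r_{F^c}\|$. Use $r=z-d$ on $G$, inequality (B.1) on $J\setminus F$, and $\zeta\le\|z_{F^c}\|$:
$$\nu\le2\big(\|z_{F^c}\|+\|d\|+\|x_J\|\big)\le2\|z_{F^c}\|+202\|d\|\le2\|z_{F^c}\|+\nu/2.$$
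Thus $\nu\le4\|z_{F^c}\|$, and $\|u\|_\Sigma\le100\|d\|\le10^7R\|z_{F^c}\|$. ∎

### B.4. Proof of Theorem 2.5.

We verify the hypotheses of Proposition 2.1, taking $c$ small. Put
$$y=z_{T^c},\qquad F=O\cup T,\qquad W_i=\sum_{j\le i}\mu_j,\qquad\gamma=\max_{j\ge o'}\bar\lambda_j/\mu_j\le1.$$
By (2.5), $|y|_{(j)}\le\mu_j/20$ and $0.3\le\|y\|\le\sqrt2$. By (2.2), $\Delta^2\le C_1^2(\Lambda^2+\ell/n)\le C_1^2c$.

*(H1).* Choose $J\supset F$ to maximize $\|y_J\|_1-W_{|J|}/10$, and let $k=|J|\ge o'$. Since $\|y_J\|_1\le W_k/20$, comparison with $F$ gives $W_k\le2W_{|F|}\le4W_{o'}$. Hence
$$M_{|F|}^2\le M_k^2\le M_{o'}^2+3\mu_{o'}W_{o'}\le4M_{o'}^2\le4c.$$
Now $z_G=y-y_J$ and $\|y_J\|\le M_k/20$, so $\zeta\ge\|y\|/2\ge1/10$. For $E\subset G$, comparison with $J\cup E$ gives $\|y_E\|_1\le(W_{k+|E|}-W_k)/10$. Dividing by $\zeta$ proves (H1).

*(H3).* Write $x=Au$. By (1.1), $\|x_E\|_{\bar\lambda}\le\sqrt{2|E|}\,\bar\lambda_{|E|}\|x_E\|$ for any non-empty $E$. Taking $v=x_J$ in (2.7), and then $v=x_D$ with $D$ small, gives
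$$\|x_J\|\le\frac{\|u\|_\lambda}{10}+(\gamma M_k+\Delta)\|u\|_\Sigma,\qquad\|x_D\|\le\frac{\|u\|_\lambda}{10}+\Big(\frac1{10}+\Delta\Big)\|u\|_\Sigma.$$
If $\|u\|_\lambda\le\|u\|_\Sigma$, these bounds sum to at most $0.4\|u\|_\Sigma$, whereas $\|x\|\ge0.5\|u\|_\Sigma$ by (2.6). This proves (H3).

*(H2).* By (2.8) and $\eta=(y-y_J)/\zeta$, the left side of (H2) is at most
$$\|u\|_\lambda/5+2\Delta\|u\|_\Sigma+2M_k\|x_J\|.$$
Since $M_k\le1/4$, (H2) holds with $R=\Lambda+3\Delta+8\gamma M_{o'}^2$, which is at most $10^{-7}$ for small $c$.

Finally, $\|z_{F^c}\|\le\|y\|\le\sqrt2$, and Proposition 2.1 gives the result. ∎

### B.5. Proof of Theorems 2.1 and 2.2.

Take $c$ small and put $m=\lceil\ell\rceil+2$. By (2.3), $m\le3cn$. Both choices of weights satisfy $\mu_j\ge Cq_j$ for $j>m$. In both cases there is an integer $0\le k_0\le m$ with
$$M_{o+k_0}\le1/2,\qquad m/(k_0+1)\le8C^2+3.\tag{B.4}$$
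For constant weights, take $k_0=\lfloor\ell/(8C^2)\rfloor$. Then $k_0\mu_1^2\le(\ell/n)^{1-2/\tau}/8\le1/8$, and $o\mu_1^2\le1/8$ by hypothesis. For sorted weights, take $k_0=\lfloor\ell\rfloor$ and use (2.4). This is the only place where $c$ depends on $\tau$.

Order the indices by decreasing $|\xi_i|$, breaking ties by index. Let $T$ consist of the first $o+m$ indices and $T_0$ of the first $k_0$. Set
$$J=O\cup T,\qquad F=O\cup T_0,\qquad t=m+o\log(en/o).$$

**The event.** We require the three conclusions of Lemma A.2 and the conclusion of Theorem 2.4(b). We also require that, for all $u$ and $x=Au$,
$$|\langle z_{T^c},x\rangle|\le\|z_{T^c}\|B_m(u),\qquad\|x_T\|\le B_{o+m}(u),\qquad\max_{|E|=o}\|x_E\|\le B_t(u).\tag{B.5}$$
The first two bounds follow from Theorem 2.4(a), conditionally on $\xi$. The third follows from the same theorem and a union bound over $\binom no\le e^t$ sets.

Each of these seven requirements fails with probability at most $e^{-m}$, and $7e^{-m}\le\delta$. None of them involves $\theta^*$. We now check (H1)–(H3) when all seven hold.

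*(H1).* We have $o+m\le k\le2o+m\le bn/4$, so Lemma A.2(iii) gives $\zeta^2\ge b^3/4$. By Lemma A.2(i) and the choice of $C$,
$$|z|_{(i)}\le\zeta Cq_i/2\qquad(i>m).\tag{B.6}$$
The sequence $iq_i^2$ is non-decreasing, and $o+m+j\le k+j\le2(o+m+j)$. Hence, for $j\le n-k$,
$$|\eta|_{(j)}\le|z|_{(o+m+j)}/\zeta\le Cq_{o+m+j}/2\le Cq_{k+j}\le\mu_{k+j}.$$

*(H2).* Write $z_G=z_{T^c}-z_{O\setminus T}$. By (B.6), $\|z_{O\setminus T}\|\le\zeta M_o$, and therefore $\|z_{T^c}\|\le2\zeta$. Split $w_J=w_T+w_{O\setminus T}$. By Cauchy–Schwarz and (B.5), the left side of (H2) is at most
$$2B_m(u)+\min(1,M_{o+m})B_{o+m}(u)+2M_oB_t(u).$$
The coefficient of $\|u\|_\lambda$ here is at most $72/C\le1/4$. Considering $o\le m$ and $o>m$ separately gives
$$\min(1,M_{o+m}^2)(o+m)\le2m+4oM_o^2.$$
So (H2) holds with
$$R=\Lambda+108\sqrt{\frac{m+M_o^2\,o\log(en/o)}n},$$
and $R\le10^{-7}$ by (2.2) and (2.3).

*(H3).* If $\|u\|_\lambda\le\|u\|_\Sigma$, then $\|x_J\|\le2B_t(u)\le\|u\|_\Sigma$. Since $\mu_n\ge C/\sqrt n$, a small set $D$ has at most $n/(2C^2)$ elements. Thus $|G\setminus D|\ge0.99n$, and Theorem 2.4(b) gives the other inequality.

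By (B.4) and Lemma A.2(ii), we have $M_{|F|}\le1/2$ and $\|z_{F^c}\|^2\le e^{8C^2+3}$. Proposition 2.1, together with (2.2) and $m\le\ell+3$, now yields
$$\|\hat\beta-\beta^*\|_\Sigma^2\le C'\Big(\frac{s\log(ep/s)}{\kappa n}+M_o^2\,\frac{o\log(en/o)}n+\frac\ell n\Big).$$
For sorted weights, this is Theorem 2.2. For constant weights, substituting $M_o^2=C^2(o/n)^{1-2/\tau}(o/\ell)^{2/\tau}$ gives Theorem 2.1. ∎
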